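# How Many Populations Is a Structural Model Worth? Synthetic Decomposition under an Unknown Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** To predict the effect of a policy beyond the support of the data, one can extrapolate with a parametric model or borrow from other ("source") populations. We determine how much source data replaces knowledge of the model. All populations are assumed to obey one unknown model, which is analytic in $d$ latent population-specific parameters and regularly identified by finitely many moments. The source parameters have a density bounded above and below on a cube. We construct signed synthetic weights whose prediction equals, up to $o_P(n^{-1/2})$, the efficient minimum distance prediction of a researcher who knows the model. If the target is interior to the cube and every population has $n$ observations, this takes $K$ sources with $K/(\log n)^d\to\infty$. If the target is outside the cube and a domain of analyticity is known, it takes $n^{1/\omega+o(1)}$ source observations in total, for a geometric exponent $\omega\in(0,1)$. With binary outcomes, the first threshold and the exponent in the second are minimax sharp. When the policy shifts an index with a population-specific intercept, analogous conditions give the same accuracy for a policy that no population has implemented.

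**Key words:** Counterfactual Predictions, Cross-Population Extrapolation, Synthetic Decomposition, Latent Heterogeneity, Minimax Rates

**JEL Classification:** C14, C21, C54

## 1. Introduction

A state that considers a minimum wage higher than any it has had cannot read the consequences off its own data. The usual remedy is to fit a parametric model and extrapolate it. Canen and Song (2023) propose using other populations instead. They fit a convex combination of source populations to the part of the target's response function that pre-policy data reveal, and apply the same combination to the rest. This *synthetic decomposition* is valid under a synthetic transferability condition, which says that the target's response function is exactly such a combination. Their theory fixes the number of sources and requires each source to have a large sample covering the policy in question.

It remains open whether other populations can fully take the place of a model. A common model does not imply transferability. We show below that the condition fails with probability one even when all populations follow a logit model. Nor is it known how much precision is lost by not knowing the model, or how many populations would make up for the loss.

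In this paper, we suppose that some analytic model with $d$ population-specific parameters is true and is identified by $p$ given moments. The researcher knows neither the model nor the parameters of any population. The target has $n$ observations. There are $K$ sources, drawn from a density on a cube of parameter values, with $N$ observations in total. Each source sample may be as large as a multiple of $n$ or as small as $(\log n)^4$. The benchmark is the efficient minimum distance prediction under the true model. We obtain three results.

First, if the target is interior to the support of the sources, a synthetic decomposition reproduces the benchmark up to $o_P(n^{-1/2})$ as soon as
$$\frac{N}{n(\log n)^d}\to\infty .$$
With binary outcomes, no method can do so uniformly with less data. With equal sample sizes, the model is therefore worth about $(\log n)^d$ populations. In the logit example, convex weights need more than $n^{d/4}$ populations merely to fit the target this closely.

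Second, no source has to be close to the target. If the target lies outside the support of the sources and a domain of analyticity is known, the threshold becomes $N=n^{1/\omega+o(1)}$. With binary outcomes, the exponent is sharp.

Third, no source has to have tried the policy. If the policy shifts an index that has a population-specific intercept, iterating the method on pre-policy data reproduces the benchmark under analogous conditions.

The method retains the least squares fit of synthetic decomposition. It replaces the simplex by a penalty on the dispersion of the weighted sources around the target. Signed weights can cancel this dispersion to all orders, and a synthetic population without dispersion behaves like a single population from the true model. Fitting it to the target then amounts to fitting the model.

**Related Literature** The prediction problem is that of Heckman and Vytlacil (2005), Hotz, Imbens and Mortimer (2005) and Todd and Wolpin (2008). Menzel (2023) transfers effects across many sites and obtains rates relative to a best linear predictor.

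The closest results for unknown nonlinear latent models are those of Feng (2023, 2026) and Deaner, Hsiang and Zeleneev (2026). They assume less smoothness than we do, but need a growing number of proxies and comparison units near the target. For a single unit they obtain nonparametric rates, and their parametric rates concern averages over units. Creel, Gao, Hong and Kristensen (2015) and Li and Fearnhead (2018) obtain efficient estimators by regressing simulated parameters on simulated moments. Our sources play the role of their simulations, but have unobserved parameters, may be tiny, and need not cover the target. We know of no earlier determination of the source data needed to match a known model for one target.

Several ingredients are borrowed. Signed weights and distance penalties appear in Ben-Michael, Feller and Rothstein (2021) and Abadie and L'Hour (2021). Grouping against measurement error goes back to Wald (1940). Bias removal by Taylor expansions with independent blocks appears in Koltchinskii and Li (2023); see also Bonhomme, Jochmans and Weidner (2024). The duality between weights and moduli follows Donoho (1994). For analytic functions of observed arguments, logarithmic factors and fractional powers are familiar from Golubev, Levit and Tsybakov (1996) and Demanet and Townsend (2019). Our sampling inequality combines ideas of Kovrijkine (2001) and Yomdin (2011).

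Section 2 presents the setting. Section 3 gives the estimator, the two thresholds and confidence intervals. Section 4 treats untried policies, and Section 5 concludes. The theorems are proved in the Supplemental Note.

## 2. Counterfactual Predictions under an Unknown Model

### 2.1 The Target Population and the Source Populations

Population $0$ is the target, and populations $1,\dots,K$ are the sources. The target's covariate distribution $P_0$ is known. As in Canen and Song (2023), its support is divided into a ***matched group*** $\mathcal X^{\mathsf M}$, on which the target's pre-policy data reveal the post-policy conditional average outcome, and an ***unmatched group*** $\mathcal X^{\mathsf U}$. We take this partition as given.

The post-policy conditional average outcome in population $k$ is $m(x;\beta_k)$, where the function $m$ is unknown and $\beta_k\in\mathbf R^d$ is unobserved. The researcher chooses a bounded function $\psi$ with values in $\mathbf R^p$, such as a vector of cell indicators. Define
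$$\Phi(\beta)=\int_{\mathcal X^{\mathsf M}}\psi(x)m(x;\beta)\,dP_0(x),\qquad \vartheta(\beta)=\int m(x;\beta)\,dP_0(x),$$
and let $z_k=\Phi(\beta_k)$ and $\theta_k=\vartheta(\beta_k)$. We wish to predict $\theta_0$.

**Assumption 2.1 (Unknown Model).** The parameter $\beta_0$ is interior to a compact convex set $B\subset\mathbf R^d$. The maps $\Phi$ and $\vartheta$ are real analytic near $B$. On $B$, the map $\Phi$ is one-to-one and its Jacobian $\dot\Phi$ has rank $d$.

Apart from analyticity, these are the usual conditions for minimum distance estimation. No smoothness in $x$ is assumed, so the target's own data say nothing about the unmatched group.

**Assumption 2.2 (Sources).** The parameters $\beta_1,\dots,\beta_K$ are i.i.d. on a closed cube $S\subset B$, with a density bounded above and away from zero.

We do not require $\beta_0\in S$.

**Assumption 2.3 (Data).** (i) The target's sample gives estimators with $\sqrt n(\hat z_0-z_0)\to_d\mathcal N(0,\Sigma)$ and $\hat\Sigma\to_P\Sigma$, where $\Sigma$ is positive definite.

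(ii) Given the parameters, the sources supply independent, uniformly bounded records $(Z_{ki},T_{ki})$, $i=1,\dots,n_s$, with mean $(z_k,\theta_k)$.

(iii) For some constant $C$, $(\log n)^4\le n_s\le Cn$ and $K\le n^C$.

Write $N=Kn_s$. For an example of (ii), suppose that source $k$ has implemented the policy and that the covariate density ratios $r_k=dP_0/dP_k$ are known and uniformly bounded. An individual with covariates $X$ and bounded outcome $Y$ then gives the record
$$(Z,T)=r_k(X)\,Y\,\big(\psi(X)1\{X\in\mathcal X^{\mathsf M}\},\,1\big).\tag{1}$$

### 2.2 The Parametric Benchmark

Let $\|v\|^2=v'\hat\Sigma^{-1}v$ and $\hat\beta(z)\in\arg\min_{\beta\in B}\|\Phi(\beta)-z\|$. A researcher who knows the model reports
$$\hat\theta^{\rm par}=\vartheta(\hat\beta(\hat z_0)).$$
Its asymptotic variance is $V=\dot\vartheta'I^{-1}\dot\vartheta$, where $I=\dot\Phi'\Sigma^{-1}\dot\Phi$ and the derivatives are taken at $\beta_0$. An estimator ***matches the benchmark*** if it equals $\hat\theta^{\rm par}+o_P(n^{-1/2})$.

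Throughout, $|\cdot|$ is the maximum norm and $\mathbb D(z,\rho)$ is the open complex polydisc with center $z$ and radius $\rho$. For open $\Omega\subset\mathbf C^p$, let $\mathcal F(\Omega)$ be the set of holomorphic functions on $\Omega$ that are bounded by one and real at real points. The next assumption is used only for minimax statements.

**Assumption 2.4 (Binary Outcomes).** The records are given by (1), with $Y$ binary and covariate distributions that do not depend on $m$. We have $P_0(\mathcal X^{\mathsf U})>0$ and $2\underline m\le m\le1-2\underline m$ for some $\underline m>0$. The target's sample is independent of the sources, and its law depends on $m$ only through the matched group.

For bounded open $\Omega\supset\Phi(B)$, let $\mathcal M(\Omega)$ be the class of models
$$m_f(x;\beta)=m(x;\beta)+\underline m\,f(\Phi(\beta))\,1\{x\in\mathcal X^{\mathsf U}\},\qquad f\in\mathcal F(\Omega).$$
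They satisfy Assumptions 2.1–2.3 with the same $\Phi$. Our lower bounds allow the estimator to use all individual data and to know $m$ and $\beta_1,\dots,\beta_K$.

### 2.3 Discussion on the Synthetic Transferability Condition

Consider $d$ demographic groups. In group $j$, the employment rate at log minimum wage $t$ is $1/(1+e^{t-\beta^{(j)}})$. Let $\Phi(\beta)$ list these rates at two matched values $t_1\ne t_2$.

**Proposition 2.1.** *In this model, there is $c>0$ such that all nonnegative weights summing to one satisfy*
$$\Big|\sum_{k=1}^Kw_kz_k-z_0\Big|\ge c\min_{k\ge1}|\beta_k-\beta_0|^2 .$$
*Hence, under Assumption 2.2, synthetic transferability fails almost surely for every $K$. The best convex fit has error $o_P(n^{-1/2})$ only if $K/n^{d/4}\to\infty$, and its error is bounded away from zero if $\beta_0\notin S$.*

**Proof:** Put $s=\exp\beta^{(j)}$ and $s_0=\exp\beta_0^{(j)}$. By partial fractions,
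$$\frac{(s-s_0)^2}{(s+e^{t_1})(s+e^{t_2})}$$
is an affine function of the two rates $s/(s+e^{t_i})$. Summing over $j$ gives an affine function $A$ with $A(z_0)=0$ and $A(\Phi(\beta))\ge c|\beta-\beta_0|^2$ on $B$. Evaluate $A$ at $\sum_kw_kz_k$. The remaining claims follow from $P\{\min_k|\beta_k-\beta_0|\le t\}\le CKt^d$ and the closedness of $S$. ∎

## 3. Estimation and Confidence Intervals

### 3.1 Estimation

Take a tuning sequence $a\to\infty$ with $a\le\log\log n$, and set
$$L=\lceil\log n\rceil,\qquad \delta=1/(a^2L).$$
The procedure has an input $z\in\mathbf R^p$, which is ordinarily $\hat z_0$, and uses a set $\Omega$. The ***local version*** takes $\Omega=\mathbb D(z,3/a)$. The ***global version*** takes the fixed set $\Omega_0$ of Assumption 3.1 below.

(**Step 1**) Let $\tilde z_k$ be the mean of $Z_{ki}$ over the first half of source $k$'s records. Partition $\mathbf R^p$ into a grid of cubes of side $\delta$, and group the sources by the cube containing $\tilde z_k$. Group $g$ has cube center $c_g$, $K_g$ members and $N_g=K_gn_s$ records. Retain the nonempty groups with $\mathbb D(c_g,1/a)\subset\Omega$.

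(**Step 2**) Let $(\hat z_g,\hat\theta_g)$ be the mean of the second-half records in group $g$. For each $1\le j\le L$, take $j$ disjoint blocks of equal, maximal size from the second half of source $k$. Denote their means of $Z_{ki}$ by $\bar Z_{kj1},\dots,\bar Z_{kjj}$. For $f$ holomorphic near $c_g$, define
$$\hat f_g=f(c_g)+\frac1{K_g}\sum_{k\in g}\sum_{j=1}^L\frac1{j!}D^jf(c_g)\big[\bar Z_{kj1}-c_g,\dots,\bar Z_{kjj}-c_g\big].$$
Because the blocks are independent, $\hat f_g$ is unbiased for the group average of $f(z_k)$, up to a Taylor remainder.

(**Step 3**) For real weights $w=(w_g)$ on the retained groups, let $\hat z(w)=\sum_gw_g\hat z_g$. Define the ***dispersion***
$$\mathcal D(w)=\sup_{f\in\mathcal F(\Omega)}\Big|\sum_gw_g\hat f_g-f(z)-\nabla f(z)'(\hat z(w)-z)\Big|$$
and the ridge penalty
$$\mathcal R(w)=\Big(\sum_g\lambda_g^2w_g^2/N_g\Big)^{1/2},\qquad\lambda_g=(1+|c_g-z|/\delta)^p .$$

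(**Step 4**) Let $\hat w(z)$ solve the convex program
$$\Gamma(z)=\min_w\ \big\{\|\hat z(w)-z\|+a\,\mathcal D(w)+a^2\,\mathcal R(w)\big\}.\tag{2}$$
Set $\hat\theta(z)=\sum_g\hat w_g(z)\hat\theta_g$ and $\hat\theta=\hat\theta(\hat z_0)$.

The weights use neither $m$ nor the outcomes $T_{ki}$, so one set of weights serves every counterfactual quantity.

### 3.2 Sources That Surround the Target

**Theorem 3.1.** *Suppose that Assumptions 2.1–2.3 hold and that $\beta_0$ is interior to $S$. Let $\Omega_1\subset\mathbf C^p$ be any bounded open set containing $\Phi(B)$.*

*(i) If $N/(n(\log n)^d)\to\infty$, the local version matches the benchmark for every tuning sequence with*
$$a^{2d+6}\,n(\log n)^d/N\to0.\tag{3}$$
*Under Assumption 2.4, it does so uniformly over $\mathcal M(\Omega_1)$.*

*(ii) Suppose that Assumption 2.4 holds and that $N/(n(\log n)^d)$ does not tend to infinity. Then no estimator matches the benchmark uniformly over $\mathcal M(\Omega_1)$.*

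*(iii) In the setting of (ii), suppose also that $V>0$ and that the target's sample consists of independent binary outcomes in $p$ matched cells, with sizes proportional to $n$ and frequencies $\hat z_0$. Then no estimator has a normalized error converging to $\mathcal N(0,V)$ along all sequences of models in $\mathcal M(\Omega_1)$ and targets $\beta_0+v/\sqrt n$, $v\in\mathbf R^d$.*

When $n_s=n$, the threshold is $K/(\log n)^d\to\infty$. The dimension $d$ enters the procedure only through (3). The choice $a=\log\log n$ satisfies (3) whenever $N\ge n(\log n)^{d+\eta}$ for some $\eta>0$.

### 3.3 Sources That Do Not Surround the Target

Regions that adopt a policy early may all differ from the target. The weights must then continue the model beyond the support of the sources, and we need to know where continuation is legitimate.

**Assumption 3.1.** The researcher knows a bounded open set $\Omega_0\subset\mathbf C^p$ containing $\Phi(B)$ with the following property. There are bounded holomorphic maps $b$ and $F$ on $\Omega_0$ such that $b(\Phi(\beta))=\beta$ and $F(\Phi(\beta))=\vartheta(\beta)$ on $B$, and $\Phi\circ b$ extends to a bounded holomorphic map on $\Omega_0$. All three maps are real at real points.

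The maps themselves are unknown. In the logit example, a thin complex neighborhood of a box $[\epsilon,1-\epsilon]^p$ containing $\Phi(B)$ will do.

Let $\omega=\omega(\beta_0)$ be the largest exponent such that
$$|f(z_0)|\le\Big(\sup_{\beta\in S}|f(\Phi(\beta))|\Big)^{\omega}\quad\text{for all }f\in\mathcal F(\Omega_0).\tag{4}$$
Lemma A.6 shows that $0<\omega\le1$, with $\omega<1$ exactly when $\beta_0\notin S$.

**Theorem 3.2.** *Suppose that Assumptions 2.1–2.3 and 3.1 hold, and that $K\ge n^{c}$ for some $c>0$. Fix $\eta>0$ and use the global version.*

*(i) $\hat\theta-\theta_0=O_P(n^{-1/2}+N^{-\omega/2+\eta})$.*

*(ii) If $N\ge n^{1/\omega+\eta}$, then $\hat\theta$ matches the benchmark.*

*(iii) Under Assumption 2.4, both statements hold uniformly over $\mathcal M(\Omega_0)$, and*
$$\liminf_{n\to\infty}\ \inf_{\tilde\theta}\ \sup_{\mathcal M(\Omega_0)}P\big\{|\tilde\theta-\theta_0|>N^{-\omega/2-\eta}\big\}\ge\tfrac12 .$$

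Thus, in the setting of (iii), no estimator is uniformly $\sqrt n$-consistent when the growth exponent of $N$ is below $1/\omega$. When it is above $1/\omega$, ignorance of the model costs nothing to first order.

### 3.4 Confidence Intervals

Let $\mathbf e_1,\dots,\mathbf e_p$ be the coordinate vectors, and define
$$\hat V=n\sum_{j=1}^p\Big(\hat\theta\big(\hat z_0+n^{-1/2}\hat\Sigma^{1/2}\mathbf e_j\big)-\hat\theta\Big)^2 .$$

**Corollary 3.1.** *Under the conditions of Theorem 3.1(i) or Theorem 3.2(ii), $\hat V\to_PV$ and $n\Gamma(\hat z_0)^2\to_d\chi^2_{p-d}$. If $V>0$, then $\sqrt{n/\hat V}(\hat\theta-\theta_0)\to_d\mathcal N(0,1)$.*

The usual normal interval therefore has the same asymptotic length and coverage as the parametric one. This statement is for a fixed model and does not cover weak identification.

## 4. Extension: A Policy That No Population Has Implemented

So far, the sources have supplied post-policy outcomes. The invariance of the policy component, which Canen and Song use to form the matched group, lets us remove this requirement.

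In this section, $m(x;\beta)$ is the *pre-policy* conditional average outcome. The policy adds $\Delta$ to the first covariate, as an income subsidy does. Suppose that this covariate enters together with a population-specific intercept:
$$m(x;\beta)=\bar m\big(x_1+\beta^{(1)},x_2;\beta^{(2)},\dots,\beta^{(d)}\big),$$
where $\bar m$ is unknown and invariant to the policy. With $\vartheta$ defined as before, the average post-policy outcome in the target is $\vartheta(\beta_0+\Delta\mathbf e_1)$.

Write $\Delta=Jh$ for a fixed integer $J$. Define $\Phi$ on a set of covariate values $x$ such that both $x$ and $x+h\mathbf e_1$ are observed before the policy. This is a matched group for the small step $h$. The matched group for $\Delta$ may be empty. Then
$$\Psi(\beta)=\int_{\mathcal X^{\mathsf M}}\psi(x)m(x+h\mathbf e_1;\beta)\,dP_0(x)=\Phi(\beta+h\mathbf e_1)$$
is also a vector of pre-policy moments.

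**Assumption 4.1.** Assumptions 2.1–2.3 hold for these maps $\Phi$ and $\vartheta$, with pre-policy records. Each record has a further bounded component with mean $\Psi(\beta_k)$. The map $\Psi$ is analytic near $B$, and the points $\beta^j=\beta_0+jh\mathbf e_1$, $0\le j\le J$, are interior to $B$.

Let $\hat\Psi_g$ be the second-half mean of the new component in group $g$. Starting from $z^0=\hat z_0$, compute
$$z^{j+1}=\sum_g\hat w_g(z^j)\hat\Psi_g\quad(0\le j<J),\qquad\hat\theta^\Delta=\hat\theta(z^J).$$
Each step predicts how the target would look after a small policy and treats the result as a new target. Iterating a learned one-step map is familiar from nonlinear forecasting (Sugihara and May, 1990).

**Theorem 4.1.** *Suppose that Assumption 4.1 holds, together with one of the following.*

*(i) All $\beta^j$ are interior to $S$, condition (3) holds, and the local version is used.*

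*(ii) Assumption 3.1 holds for $\vartheta$ and for each coordinate of $\Psi$ with the same $\Omega_0$, the global version is used, and $N\ge n^{1/\omega^*+\eta}$ for some $\eta>0$, where $\omega^*=\min_j\omega(\beta^j)$.*

*Then*
$$\hat\theta^\Delta=\vartheta\big(\hat\beta(\hat z_0)+\Delta\mathbf e_1\big)+o_P(n^{-1/2}).$$

The leading term is the efficient minimum distance extrapolation under the true model. In case (ii), it is reproduced even if no population has tried the policy and no source is close to the target, before or after the policy.

## 5. Conclusion

Within analytic models with finite-dimensional heterogeneity, cross-population extrapolation can replace parametric extrapolation without first-order loss. The source data needed exceed the target's sample by a power of $\log n$ when the sources surround the target, and by a power of $n$ when the target lies outside their support.

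The results are asymptotic and give no guarantee with a handful of sources. They also rely on analyticity, and on the matched moments revealing every difference between populations that matters for the policy. Finite smoothness, growing $d$ and a data-driven choice of $\Omega_0$ remain to be studied.

## References

Abadie, A., and J. L'Hour (2021): "A Penalized Synthetic Control Estimator for Disaggregated Data," *JASA*, 116.

Ben-Michael, E., A. Feller, and J. Rothstein (2021): "The Augmented Synthetic Control Method," *JASA*, 116.

Bonhomme, S., K. Jochmans, and M. Weidner (2024): "A Neyman-Orthogonalization Approach to the Incidental Parameter Problem," preprint.

Brudnyi, Yu., and M. Ganzburg (1973): "On an Extremal Problem for Polynomials in $n$ Variables," *Math. USSR Izvestiya*, 7.

Canen, N., and K. Song (2023): "Synthetic Decomposition for Counterfactual Predictions," arXiv:2307.05122.

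Creel, M., J. Gao, H. Hong, and D. Kristensen (2015): "Bayesian Indirect Inference and the ABC of GMM," preprint.

Deaner, B., C.-W. Hsiang, and A. Zeleneev (2026): "Simple Specification-Free Causal Inference in Large Panels," arXiv:2503.20769.

Demanet, L., and A. Townsend (2019): "Stable Extrapolation of Analytic Functions," *Found. Comput. Math.*, 19.

Donoho, D. (1994): "Statistical Estimation and Optimal Recovery," *Ann. Statist.*, 22.

Feng, Y. (2023): "Optimal Estimation of Large-Dimensional Nonlinear Factor Models," arXiv:2311.07243.

Feng, Y. (2026): "Causal Inference in Possibly Nonlinear Factor Models," arXiv:2008.13651.

Golubev, Yu., B. Levit, and A. Tsybakov (1996): "Asymptotically Efficient Estimation of Analytic Functions in Gaussian Noise," *Bernoulli*, 2.

Heckman, J., and E. Vytlacil (2005): "Structural Equations, Treatment Effects, and Econometric Policy Evaluation," *Econometrica*, 73.

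Hotz, V. J., G. Imbens, and J. Mortimer (2005): "Predicting the Efficacy of Future Training Programs Using Past Experiences at Other Locations," *J. Econometrics*, 125.

Koltchinskii, V., and M. Li (2023): "Functional Estimation in High-Dimensional and Infinite-Dimensional Models," preprint.

Kovrijkine, O. (2001): "Some Results Related to the Logvinenko–Sereda Theorem," *Proc. AMS*, 129.

Li, W., and P. Fearnhead (2018): "Convergence of Regression-Adjusted Approximate Bayesian Computation," *Biometrika*, 105.

Menzel, K. (2023): "Transfer Estimates for Causal Effects across Heterogeneous Sites," arXiv:2305.01435.

Ransford, T. (1995): *Potential Theory in the Complex Plane*, Cambridge University Press.

Sugihara, G., and R. May (1990): "Nonlinear Forecasting as a Way of Distinguishing Chaos from Measurement Error in Time Series," *Nature*, 344.

Todd, P., and K. Wolpin (2008): "Ex Ante Evaluation of Social Programs," *Annales d'Économie et de Statistique*, 91/92.

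Wald, A. (1940): "The Fitting of Straight Lines if Both Variables Are Subject to Error," *Ann. Math. Statist.*, 11.

Wongkew, R. (1993): "Volumes of Tubular Neighbourhoods of Real Algebraic Varieties," *Pacific J. Math.*, 159.

Yomdin, Y. (2011): "Remez-Type Inequality for Discrete Sets," *Israel J. Math.*, 186.

---

# Supplemental Note

## A. Proofs

### A.1 Notation

Constants $c,C>0$ do not depend on $n$ and may change from line to line. For random $X$, $O_P(X)$ means $X\cdot O_P(1)$. We write $\operatorname{sinc}t=(\sin t)/t$. By Assumption 2.1 and compactness,
$$c|\beta-\beta'|\le|\Phi(\beta)-\Phi(\beta')|\le C|\beta-\beta'|\quad\text{on }B.\tag{A.1}$$

An input is *regular* if $z=z_0+O_P(n^{-1/2})$. It may depend on all the data. Fix a regular input and write
$$\hat\beta=\hat\beta(z),\qquad z^*=\Phi(\hat\beta),\qquad\rho=\|z^*-z\|.$$
Both $\rho$ and $\hat\beta-\beta_0$ are $O_P(n^{-1/2})$.

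Let $\mathcal E$ be the event $\max_k|\tilde z_k-z_k|\le\delta/2$. Since $n_s\delta^2/L\to\infty$, Hoeffding's inequality gives $P(\mathcal E)\to1$. We work on $\mathcal E\cap\{|z-z_0|\le\delta\}$ and take $n$ large. Then $|z_k-c_g|\le\delta$ for $k\in g$. Let $\bar f_g$ and $\bar\theta_g$ be the averages of $f(z_k)$ and $\theta_k$ over $k\in g$.

For the local version, we also need maps $b$ and $F$. Apply the holomorphic inverse function theorem to $d$ coordinates of $\Phi$ with nonsingular Jacobian at $\beta_0$. This gives a left inverse $b$ of $\Phi$ on a small polydisc $\Omega_0$ around $z_0$. By (A.1), we may shrink $\Omega_0$ so that $b(\Phi(\beta))=\beta$ whenever $\beta\in B$ and $\Phi(\beta)\in\Omega_0$, and so that $\Phi\circ b$ and $F=\vartheta\circ b$ are bounded and holomorphic there.

In both versions, with probability tending to one, $\mathbb D(z,1/a)\subset\Omega\subset\Omega_0$, and every retained source satisfies
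$$F(z_k)=\theta_k,\qquad z_k-\Phi(b(z_k))=0.\tag{A.2}$$

We use the two-constants theorem (Ransford, 1995, Section 4.3). If a holomorphic function is bounded by $M_2$ on a bounded plane domain, and by $M_1\le M_2$ on a part of the boundary with harmonic measure $\mu$ at $t$, then its modulus at $t$ is at most $M_1^\mu M_2^{1-\mu}$.

### A.2 Reduction to a Modulus

For each nonempty group, define
$$\xi_g=|\hat\theta_g-\bar\theta_g|+\sup_{f\in\mathcal F(\mathbb D(c_g,1/a))}|\hat f_g-\bar f_g| .$$

**Lemma A.1.** *There is $\Xi=O_P(1)$ such that $\sum_g|w_g|\xi_g\le\Xi\,a\,\mathcal R(w)$ for all $w$.*

**Proof:** Condition on the parameters and the first halves of the source samples. These determine the groups and $\mathcal E$. By Cauchy's estimates, each of the $p^j$ entries of $D^jf(c_g)/j!$ is at most $a^j$ in absolute value.

In Step 2, each entry multiplies a product of $j$ independent variables. Their means $\mu_l$ are coordinates of $z_k-c_g$, so $|\mu_l|\le\delta$. Their variances satisfy $\sigma_l^2\le Cj/n_s\le\delta^2$. The product is unbiased for $\prod_l\mu_l$, and its variance is
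$$\prod_l(\mu_l^2+\sigma_l^2)-\prod_l\mu_l^2\le Cj^2n_s^{-1}(2\delta^2)^{j-1}.$$
The products do not depend on $f$ and are independent across sources. By Minkowski's inequality, the conditional $L^2$ norm of $\xi_g$ is at most
$$CN_g^{-1/2}\Big(1+\sum_{j=1}^Lj(pa)^j(2\delta)^{j-1}\Big)+\sum_{j>L}(pa\delta)^j\le CaN_g^{-1/2}.$$
Here we used $a\delta\to0$ and the fact that the last sum is smaller than every power of $1/n$.

Let $\lambda_g^0=(1+|c_g-z_0|/\delta)^p$, so that $\lambda_g^0\le2^p\lambda_g$. The centers lie on a lattice of spacing $\delta$ in $\mathbf R^p$, so $\sum_g(\lambda_g^0)^{-2}\le C$. Markov's inequality gives $\sum_g(\lambda_g^0)^{-2}N_g\xi_g^2=O_P(a^2)$. The result follows by the Cauchy–Schwarz inequality. ∎

Call $f$ *admissible* if $f\in\mathcal F(\Omega)$ and $\sum_gN_g\bar f_g^2/\lambda_g^2\le1$, where the sum is over the retained groups. Define
$$\Lambda=\sup\{|f(z^*)|:f\text{ is admissible}\}.$$

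**Lemma A.2.** *For every regular input, $\hat\theta(z)-\theta_0=O_P(n^{-1/2}+a^3\Lambda)$. If $a^3\Lambda=o_P(n^{-1/2})$, then*
$$\hat\theta(z)=\vartheta(\hat\beta(z))+o_P(n^{-1/2}),\qquad\Gamma(z)=\rho+o_P(n^{-1/2}).\tag{A.3}$$

**Proof:** We first construct good weights. Let $H$ be the real linear span of $\mathcal F(\Omega)$, with the supremum norm. Give pairs $(f,v)$, where $f\in H$ and $v=(v_g)$, the norm
$$\max\Big\{\|f\|_\infty,\Big(\sum_gN_gv_g^2/\lambda_g^2\Big)^{1/2}\Big\}.$$
On the subspace of pairs $(f,(\bar f_g))$, the functional $f(z^*)$ has norm $\Lambda$. A Hahn–Banach extension gives weights $w^*$ with
$$\sup_{f\in\mathcal F(\Omega)}\Big|f(z^*)-\sum_gw_g^*\bar f_g\Big|+\mathcal R(w^*)\le\Lambda .$$
By Lemma A.1, $\sum_gw_g^*\hat f_g-f(z^*)=O_P(a\Lambda)$ uniformly over $\mathcal F(\Omega)$. The coordinate functions are bounded on $\Omega_0$, so $\hat z(w^*)-z^*=O_P(a\Lambda)$.

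For $f\in\mathcal F(\Omega)$, Cauchy's estimates give $|\nabla f(z)|\le a$ and
$$|f(z^*)-f(z)-\nabla f(z)'(z^*-z)|\le Ca^2|z^*-z|^2 .$$
Hence $\mathcal D(w^*)=O_P(a^2\Lambda+a^2/n)$. Evaluating (2) at $w^*$ gives
$$\Gamma\le\rho+O_P(a^3\Lambda+a^3/n).\tag{A.4}$$

Now consider the minimizer $\hat w$, and put $z^s=\hat z(\hat w)$. Each term in (2) is at most $\Gamma$. Thus $\|z^s-z\|\le\Gamma$, $\mathcal D(\hat w)\le\Gamma/a$ and, by Lemma A.1, $\sum_g|\hat w_g|\xi_g\le\Xi\Gamma/a$. Uniformly over $\mathcal F(\Omega)$,
$$\sum_g\hat w_g\bar f_g=f(z)+\nabla f(z)'(z^s-z)+O_P(\Gamma/a).\tag{A.5}$$
Applying this to a constant multiple of $F$ and using (A.2), we get
$$\hat\theta(z)=F(z)+\nabla F(z)'(z^s-z)+O_P(\Gamma/a).\tag{A.6}$$
Together with (A.4), this proves the first claim.

Suppose that $a^3\Lambda=o_P(n^{-1/2})$. Then $\Gamma\le\rho+o_P(n^{-1/2})$ and $z^s-z_0=O_P(n^{-1/2})$. By (A.6), $\hat\theta(z)=F(z^s)+o_P(n^{-1/2})$. Apply (A.5) also to the coordinates of $\zeta\mapsto\zeta-\Phi(b(\zeta))$. Their group averages vanish by (A.2), so
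$$z^s=\Phi(\tilde\beta)+o_P(n^{-1/2}),\qquad\tilde\beta=b(z^s)=\beta_0+O_P(n^{-1/2}).$$
Consequently,
$$\rho\le\|\Phi(\tilde\beta)-z\|\le\Gamma+o_P(n^{-1/2})\le\rho+o_P(n^{-1/2}),$$
which proves the claim about $\Gamma$. The first-order condition for $\hat\beta$ gives
$$\|\Phi(\tilde\beta)-z\|^2=\rho^2+\|\dot\Phi(\hat\beta)(\tilde\beta-\hat\beta)\|^2+O_P(n^{-3/2}).$$
Since $\dot\Phi$ has rank $d$, the last two displays imply $\tilde\beta-\hat\beta=o_P(n^{-1/2})$. Therefore $F(z^s)=\vartheta(\hat\beta)+o_P(n^{-1/2})$. ∎

### A.3 The Modulus When the Sources Surround the Target

Near the threshold, some cubes of side $\delta$ in the parameter space may contain no source. We therefore need a sampling inequality that tolerates holes. The first step is a form of the discrete Remez inequality of Yomdin (2011).

**Lemma A.3.** *For each $\kappa>0$ there is $\eta\in(0,1)$, depending only on $\kappa$ and $d$, with the following property. Let $\Pi$ be a real polynomial on $\mathbf R^d$ of degree at most $r$, where $r\ge1$, and let $Q$ be a cube of side $\ell$. Suppose that, outside a set of volume at most $\eta\ell^d$, every point of $Q$ is within $\eta\ell/r$ of $\{|\Pi|\le\epsilon\}$. Then $\sup_Q|\Pi|\le e^{\kappa r}\epsilon$.*

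**Proof:** We use two published results.

- Wongkew (1993): for a nonzero polynomial of degree at most $2r$, the $s$-neighborhood of its zeros in a ball of radius $R$ has volume at most $C_d\sum_{j=1}^d(rs)^jR^{d-j}$.
- Brudnyi and Ganzburg (1973): if $|\Pi|\le\epsilon$ on all but a fraction $t<1$ of a convex body, then $|\Pi|\le\epsilon\,\mathrm{Ch}_r\big((1+t^{1/d})/(1-t^{1/d})\big)$ on the body, where $\mathrm{Ch}_r$ is the Chebyshev polynomial.

The lemma is trivial for constant $\Pi$. Otherwise, a nonexceptional point with $|\Pi|>\epsilon$ is within $\eta\ell/r$ of a zero of $\Pi^2-\epsilon^2$, by continuity. By the first result, $\{|\Pi|>\epsilon\}$ occupies at most a fraction $C\eta$ of $Q$. Apply the second result with $\mathrm{Ch}_r(x)\le(x+\sqrt{x^2-1})^r$, and take $\eta$ small. ∎

Fix $\gamma\ge1$, and let $\eta$ correspond to $\kappa=1$. For $y\in\mathbf R^d$, let $Q(y)$ be the cube with center $y$ and half-side
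$$\ell(y)=\gamma/\eta+\log(1+|y|).$$

**Lemma A.4.** *There are $\tau,C>0$, depending only on $d,p,\gamma$, such that the following holds for all large $R$. Let $u$ be holomorphic near the closure of $\mathbb D(0,R)\subset\mathbf C^d$, bounded by one on it, and real at real points. Let $\epsilon\ge e^{-\tau R/16}$. Call $y\in\mathbf R^d$ covered if some real $y'$ in the polydisc satisfies*
$$|y'-y|\le\gamma,\qquad|u(y')|\le\epsilon(1+|y'|)^p .$$
*Suppose that for every real $y$ with $|y|\le R/4$, the uncovered points occupy at most a fraction $\eta$ of $Q(y)$. Then $|u(y)|\le C\epsilon$ for all real $y$ with $|y|\le1$.*

**Proof:** Put $\tau=\eta/(8de^3\gamma)$ and $v=u\chi$, where
$$\chi(y)=\prod_{j=1}^de^{-\tau y_j^2/R}\operatorname{sinc}\Big(\frac{\tau y_j}{p+1}\Big)^{p+1}.$$
On the polydisc, $|\chi|\le e^{2d\tau R}$. For real $y$,
$$|\chi(y)|\le\min\big\{e^{-\tau|y|^2/R},\,C(1+|y|)^{-p-1}\big\},$$
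and $\chi(y)\ge c$ when $|y|\le1$.

Let $M$ be the maximum of $|v|$ on $[-R,R]^d$. It suffices to show that $M\le C\epsilon$, so assume that $M>\epsilon$. Since $|v|\le e^{-\tau R/16}$ at real points with $|y|\ge R/4$, the maximum is attained at some $y^*$ with $|y^*|<R/4$.

For real $\nu$ with $|\nu|=1$, consider $\phi(t)=v(y^*+t\nu)$ on the disc $|t|\le R/2$. It is bounded by $M$ on the real diameter and by $Me^{3d\tau R}$ on the disc. In either half disc, the harmonic measure of the arc at $t$ is at most $(4/\pi)\arctan(2|t|/R)$. The two-constants theorem gives
$$|\phi(t)|\le Me^{8d\tau|t|}.$$

Let $\ell=\ell(y^*)$ and $r=\lceil\eta\ell/\gamma\rceil$. Then $r\le2\eta\ell/\gamma$ and $r\le\ell+1$. For large $R$, the circle $|t|=e^3\ell$ lies in the disc, and $|\phi|\le Me^r$ on it. Let $\Pi$ be the Taylor polynomial of $v$ at $y^*$ of total degree $r$. Cauchy's estimates give, for real $y$ with $|y-y^*|\le2\ell$,
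$$|v(y)-\Pi(y)|\le Me^r\sum_{j>r}(2e^{-3})^j\le Me^{-r}/8 .$$

If $y\in Q(y^*)$ is covered, the associated $y'$ satisfies $|y'-y^*|\le2\ell\le|y^*|/2+C$. Hence
$$|\Pi(y')|\le\frac{C\epsilon}{1+|y^*|}+\frac{Me^{-r}}8 .$$
The cube $Q(y^*)$ has side $2\ell$, and $\gamma\le\eta(2\ell)/r$, so Lemma A.3 applies. Since $e^r\le e^{\ell+1}\le C(1+|y^*|)$, we obtain $M=|\Pi(y^*)|\le C\epsilon+M/8$. ∎

**Lemma A.5.** *If $\beta_0$ is interior to $S$ and $K\delta^d\to\infty$, the local version satisfies $\Lambda=O_P((N\delta^d)^{-1/2})$.*

**Proof:** Use the coordinates $y=(\beta-\beta_0)/\delta$. Put $R=caL$, with $c$ so small that $|\Phi(\beta_0+\delta y)-z_0|\le1/a$ for all complex $y$ with $|y|\le2R$. For admissible $f$, the function $u(y)=f(\Phi(\beta_0+\delta y))$ is holomorphic and bounded by one there. Every group containing a source with $|y|\le R$ is retained.

Call the unit cubes centered at points of $\mathbf Z^d$ *cells*. For large $n$, the cells in $|y|\le R/2$ correspond to subsets of $S$. Each has an expected number of sources of at least $A=\underline qK\delta^d$, where $\underline q$ is the lower bound of the density. Call a cell *full* if it contains at least $A/2$ sources.

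The members of a full cell in this region belong to at most $C$ groups. One of these groups, say $g$, has $N_g\ge cN\delta^d$. By (A.1), all its members are within a constant distance $\gamma\ge1$ of every point of the cell. By the intermediate value theorem, some $y'$ in their convex hull satisfies $u(y')=\bar f_g$. Admissibility gives
$$|u(y')|\le\lambda_gN_g^{-1/2}\le\epsilon(1+|y'|)^p,\qquad\epsilon=C(N\delta^d)^{-1/2}.$$
Thus full cells are covered, for all admissible $f$ at once. Also $\epsilon\ge e^{-\tau R/16}$ for large $n$, because $N$ is polynomially bounded and $R/\log n\to\infty$.

It remains to control the holes. For $j\in\mathbf Z^d$ with $|j|\le R/3$, let $U_j$ be the set of cells whose centers are within $\ell(j)+2$ of $j$. If $j$ is a lattice point nearest to $y$, these cells cover $Q(y)$, and their number satisfies $|U_j|\le C_d\operatorname{vol}Q(y)$. Put $\eta'=\eta/C_d$.

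The number of sources in $s$ given cells is binomial with mean at least $sA$. By Chernoff's bound, the probability that none of these cells is full is at most $e^{-sA/8}$. We have $|U_j|\ge1+\log(1+|j|)$. For large $A$, a union bound over subsets of $U_j$ therefore shows that the probability that some $U_j$ has more than $\eta'|U_j|$ cells that are not full is at most
$$\sum_{j\in\mathbf Z^d}\big(2e^{-\eta'A/8}\big)^{1+\log(1+|j|)} .$$
This tends to zero as $A\to\infty$. So Lemma A.4 applies with probability tending to one. Since $P\{|\hat\beta-\beta_0|\le\delta\}\to1$, it gives $\Lambda\le C\epsilon$. ∎

### A.4 The Modulus in the Global Version

**Lemma A.6.** *Under Assumptions 2.1, 2.2 and 3.1, there is $\omega_0>0$ such that*
$$\sup_B|f\circ\Phi|\le\Big(\sup_S|f\circ\Phi|\Big)^{\omega_0}\quad\text{for all }f\in\mathcal F(\Omega_0).$$
*Moreover, $\omega_0\le\omega\le1$, and $\omega<1$ if and only if $\beta_0\notin S$.*

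**Proof:** The functions $u=f\circ\Phi$ are holomorphic and bounded by one on a fixed complex neighborhood of $B$. Let $\beta_S$ be the center of $S$. For $\beta\in B$, the function $t\mapsto u(\beta_S+t(\beta-\beta_S))$ is bounded by one on a rectangle around $[0,1]$, and by $\sup_S|u|$ on an interval $[0,t_0]$ with $0<t_0<1$. Neither set depends on $\beta$ or $f$. The two-constants theorem on the slit rectangle, evaluated at $t=1$, gives $\omega_0$.

Constant functions show that $\omega\le1$, and equality is clear when $\beta_0\in S$. If $\beta_0\notin S$, take $f(\zeta)=c\,(C-\sum_j(\zeta_j-z_{0j})^2)$ with $C$ large and then $c$ small. This function belongs to $\mathcal F(\Omega_0)$ and has $f(z_0)>\sup_S|f\circ\Phi|$. ∎

**Lemma A.7.** *Under the conditions of Theorem 3.2, for every $\eta>0$,*
$$a^3\Lambda=O_P(N^{-\omega/2+\eta})+o_P(n^{-1/2}).$$

**Proof:** We may take $\eta<1/2$. All groups are retained, and $\lambda_g\le C\delta^{-p}$. Partition $S$ into congruent cubes of side between $\delta$ and $2\delta$. Since $K\ge n^c$, each of them contains at least a constant multiple of $K\delta^d$ sources, with probability tending to one.

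Let $f$ be admissible and $u=f\circ\Phi$. As in Lemma A.5, every point of $S$ is within $C\delta$ of a point of $S$ at which
$$|u|\le\epsilon=C\delta^{-p-d/2}N^{-1/2}.$$
The function $u$ is bounded by one on a fixed complex neighborhood of $S$, so its Chebyshev expansion converges geometrically, uniformly in $f$. Hence some real polynomial $\Pi$ of degree at most $r=\lceil CL\rceil$ satisfies $\sup_S|u-\Pi|\le\epsilon$.

Because $\delta L\to0$, Lemma A.3 applies for each fixed $\kappa$ and large $n$. Taking $\kappa$ small gives
$$\sup_S|u|\le3e^{\kappa r}\epsilon\le N^{-1/2+\eta/2}.$$
By (4), $|u(\beta_0)|\le N^{-\omega/2+\eta/2}$. By Lemma A.6, $\sup_B|u|\le N^{-\omega_0/4}$. The second derivatives of $u$ are uniformly bounded, so a difference quotient with step $N^{-\omega_0/8}$ gives $|\nabla u(\beta_0)|\le CN^{-\omega_0/8}$. Expanding $u(\hat\beta)$ around $\beta_0$ yields
$$\Lambda\le N^{-\omega/2+\eta/2}+O_P\big(n^{-1/2}N^{-\omega_0/8}+n^{-1}\big).$$
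The result follows because $a\le\log\log n$. ∎

### A.5 Proofs of the Theorems

**Proof of the upper bounds in Theorems 3.1 and 3.2:** Condition (3) says that $a^6n/(N\delta^d)\to0$. Since $N\le CKn$, it implies $K\delta^d\to\infty$. Lemma A.5 then gives $a^3\Lambda=o_P(n^{-1/2})$, and Lemma A.2 proves Theorem 3.1(i).

Lemmas A.2 and A.7 prove Theorem 3.2(i). They also prove (ii), because the number $\eta$ in Lemma A.7 can be taken arbitrarily small. In both cases where the benchmark is matched, (A.3) holds for every regular input.

For uniformity, put $c_0=\underline mP_0(\mathcal X^{\mathsf U})$. Passing from $m$ to $m_f$ changes neither $\Phi$, nor the bound on the records, nor the law of the target's sample. It replaces $F$ by $F+c_0f$, where in the local version we take $\Omega_0\subset\Omega_1$. The estimates above depend on this function only through its supremum on $\Omega_0$, which is bounded uniformly in $f$. ∎

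**Proof of the lower bounds in Theorems 3.1 and 3.2:** Let $\mathbb P_f$ be the joint law of all individual data and source parameters under $m_f$. The Kullback–Leibler divergence of Bernoulli$(m+s)$ from Bernoulli$(m)$ is at most $s^2/(m(1-m))$. Therefore
$$\mathrm{KL}(\mathbb P_f,\mathbb P_0)\le CN\,\mathbf E\big[f(\Phi(\beta_1))^2\big].\tag{A.7}$$

*Theorem 3.1(ii).* Pass to a subsequence on which $N\le CnL^d$. For $t\in(0,1)$, define
$$f_n(\zeta)=tn^{-1/2}\prod_{j=1}^p\operatorname{sinc}\big(\kappa L(\zeta_j-z_{0j})\big)^p .$$
Since $\Omega_1$ is bounded and $|\operatorname{sinc}s|\le e^{|s|}$, we have $f_n\in\mathcal F(\Omega_1)$ for a small fixed $\kappa$. By (A.1),
$$|f_n(\Phi(\beta))|\le Ctn^{-1/2}(1+L|\beta-\beta_0|)^{-p}.$$
As $2p>d$, (A.7) gives
$$\mathrm{KL}(\mathbb P_{f_n},\mathbb P_0)\le Ct^2N/(nL^d)\le C_1t^2,$$
with $C_1$ independent of $t$. Also $f_n(\Phi(\beta))=tn^{-1/2}(1+o(1))$ whenever $\beta=\beta_0+O(n^{-1/2})$.

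The benchmarks under the two models thus differ by $c_0tn^{-1/2}(1+o_P(1))$. If $\tilde\theta$ matched both, the event
$$\big|\tilde\theta-\vartheta(\hat\beta(\hat z_0))\big|\le c_0tn^{-1/2}/2$$
would have probability tending to one under $\mathbb P_0$ and to zero under $\mathbb P_{f_n}$. For small $t$, this contradicts Pinsker's inequality.

*Theorem 3.1(iii).* Use the same $f_n$, and also move the target to $\beta_0+v/\sqrt n$ with $v=I^{-1}\dot\vartheta$. The target's Bernoulli sample adds $v'Iv/2+o(1)=V/2+o(1)$ to the divergence. The estimand moves by $(V+c_0t+o(1))/\sqrt n$. Divergence does not increase under statistics and is lower semicontinuous under weak convergence. If both normalized errors converged to $\mathcal N(0,V)$, we would therefore have
$$\frac{(V+c_0t)^2}{2V}\le\frac V2+C_1t^2,$$
which is false for small $t>0$.

*Theorem 3.2(iii).* By the maximality of $\omega$, some $f\in\mathcal F(\Omega_0)$ has $|f(z_0)|>s^{\omega+\eta}$, where $s=\sup_S|f\circ\Phi|$. Necessarily $s<1$, and $s>0$ by Lemma A.6. Let $j$ be the least integer with $s^j\le N^{-1/2}/L$. Then $f^j\in\mathcal F(\Omega_0)$, and (A.7) gives $\mathrm{KL}(\mathbb P_{f^j},\mathbb P_0)\to0$. The two values of $\theta_0$ differ by at least
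$$c_0\big(sN^{-1/2}/L\big)^{\omega+\eta},$$
which exceeds $2N^{-\omega/2-\eta}$ for large $n$. No estimate is within $N^{-\omega/2-\eta}$ of both values, so the two error probabilities sum to at least $1-o(1)$. ∎

**Proof of Corollary 3.1:** For regular inputs, the usual minimum distance expansion is
$$\vartheta(\hat\beta(z))=\theta_0+G'(z-z_0)+o_P(n^{-1/2}),\qquad G=\Sigma^{-1}\dot\Phi I^{-1}\dot\vartheta .$$
The $p+1$ inputs used in $\hat V$ are regular. By (A.3),
$$\hat V\to_P\sum_j(G'\Sigma^{1/2}\mathbf e_j)^2=G'\Sigma G=V,$$
and the normal limit follows. At $z=\hat z_0$, the statistic $n\rho^2$ is the efficient minimum distance criterion, whose limit is $\chi^2_{p-d}$. By (A.3), $n\Gamma^2-n\rho^2\to_P0$. ∎

**Proof of Theorem 4.1:** The proof of (A.3) uses the target's data only through the input and $\hat\Sigma$. Under either set of conditions, it therefore applies with any $\beta^j$ in place of $\beta_0$. In case (ii), the required polynomial growth of $K$ follows from $K\ge N/(Cn)$ and $\omega^*\le1$. Because the weights do not use the outcome, (A.3) also applies with any coordinate of $\Psi$ in place of $\vartheta$.

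Put $\hat\beta^j=\hat\beta(\hat z_0)+jh\mathbf e_1$. We show by induction that $z^j$ is regular at $\beta^j$ and that
$$\hat\beta(z^j)=\hat\beta^j+o_P(n^{-1/2}).$$
This is clear for $j=0$. If it holds for some $j<J$, then (A.3) gives
$$z^{j+1}=\Psi(\hat\beta^j)+o_P(n^{-1/2})=\Phi(\hat\beta^{j+1})+o_P(n^{-1/2}).$$
So $z^{j+1}$ is regular at $\beta^{j+1}$, and its distance from $\Phi(B)$ is $o_P(n^{-1/2})$. By (A.1), $\hat\beta(z^{j+1})=\hat\beta^{j+1}+o_P(n^{-1/2})$, which completes the induction. A final application of (A.3) gives $\hat\theta(z^J)=\vartheta(\hat\beta^J)+o_P(n^{-1/2})$. ∎
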